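\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\CH{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Rd{{\mathbb R}^d}
\def\D{{\cal D}}
\def\A{{\cal A}}
\def\bX{{\mathbf X}}
\def\bV{{\mathbf V}}
\def\argmax{\mathop{\rm arg\,max}}

\begin{document}

\title{The training cost of aggregated classification\\ with many classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A label in $\{1,\dots,M\}$ is to be decided from $t$ conditionally i.i.d.\
feature vectors, and the class distributions are unknown. An aggregated
classifier learns one utility function per class and selects the class with the
largest total utility. We study how much training data this restriction costs.
For every $\eta>0$ there is a constant $C$ such that, for $t\ge C\log M$, any
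rule trained on $n$ samples per class can be converted into an aggregated
classifier trained on $n+CMt$ samples per class. For all distributions and in any
dimension, the error exponent, capped at $1/\eta$, decreases by at most $\eta$.
The power of $M$ is optimal: with $M^\kappa$, $\kappa<1$, in place of $M$, the
statement fails for small $\eta$, even for known densities on the line, each
perturbed by one unknown atom. If the utility functions may depend on pairs of
classes, then $n+Ct$ samples suffice. The conversions are not computationally
efficient.
\end{abstract}

\section{Introduction}
\label{intro}

Consider a feature vector $\bX$ in $\Rd$ with label $Y\in\{1,\dots,M\}$, and let
$\nu_j$ be the distribution of $\bX$ given $Y=j$. We observe repeated feature
vectors $\bV_1,\dots,\bV_t$, which are i.i.d.\ according to $\nu_j$ given $Y=j$.
The $\nu_j$ are unknown. Instead we have training data $\D_n$, which consist of
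$n$ independent samples from each $\nu_j$ and are independent of
$(Y,\bV_1,\dots,\bV_t)$. A rule $g$ is a measurable, possibly randomized, decision
based on $\D_n$ and $\bV_1,\dots,\bV_t$. Its error probability is
\[
P_e(g)=\max_j\PROB\{g(\D_n;\bV_1,\dots,\bV_t)\ne j\mid Y=j\},
\]
where the probability includes the training data. We call $-\frac1t\log P_e(g)$
its error exponent.

Afser, Gy\"orfi and Walk \cite{AGW} studied the \emph{aggregated classifiers}
\begin{align}
\label{agg}
\widehat g(\bV_1,\dots,\bV_t)=\argmax_j\sum_{i=1}^t h_j(\bV_i),
\end{align}
where $h_1,\dots,h_M:\Rd\to\R$ are utility functions and ties go to the smallest
index. Majority votes, nominal maximum likelihood rules, prototype classifiers and
averaged linear classifiers are all of this form. They proved that the error
decreases exponentially in $t$ if the true class has the largest expected utility
and a moment condition holds.

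This leaves open whether good utility functions can be learned. For known
distributions the form (\ref{agg}) loses nothing in the exponent, because the
maximum likelihood rule is aggregated. For large $d$, however, the densities
cannot be estimated. A general rule may then use relations among
$\bV_1,\dots,\bV_t$, such as coincidences, near neighbors or linear dependencies,
whereas (\ref{agg}) looks at the observations one by one.

We show that the disadvantage can always be made up by additional training data,
and we determine the worst-case amount as a power of $M$. By Theorem~\ref{upper},
for $0<\gamma\le1$ and $t\ge C\log M$, every rule $g$ can be converted into an
aggregated classifier $\widehat g$ that uses $CM^\gamma t$ further samples per class
and satisfies
\begin{align}
\label{main}
-\frac1t\log P_e(\widehat g)\ \ge\
\gamma\min\Big\{-\frac1t\log P_e(g),\ \frac1\eta\Big\}-\eta
\end{align}
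for all $\nu_1,\dots,\nu_M$. Here $C$ depends only on $\eta$. Thus $CMt$ further
samples per class preserve the capped exponent up to $\eta$. By
Theorem~\ref{lower}, for each $\kappa<1$ and all large $M$, there is a problem in
which $M^\kappa t$ samples per class leave a fixed loss in the exponent. The factor
$M$ is caused by having a single utility function per class: it disappears if
every pair of classes may have its own function (Proposition~\ref{pairs}).

These are statements about sample sizes and exponentially small errors. Our
constant $C$ grows extremely fast as $\eta\to0$, and the conversion takes
exponential time.

Section~\ref{known} collects facts on error exponents and reviews earlier work.
In Section~\ref{elem} we extract from an arbitrary two-class rule a weak
classifier for a single observation, and in Section~\ref{part} we strengthen it to
a partition that carries the whole exponent. Section~\ref{util} constructs the
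utility functions, and Section~\ref{nomi} contains the lower bound.

\section{Error exponents for repeated observations}
\label{known}

For nonnegative vectors $p,q$ on a finite set and $0<\alpha<1$, put
\[
\rho_\alpha(p,q)=\sum_x p(x)^{1-\alpha}q(x)^\alpha .
\]
This quantity is monotone and subadditive in each argument, and multiplicative
for product measures. By H\"older's inequality it is at most
$\|p\|_1^{1-\alpha}\|q\|_1^\alpha$, it does not decrease when points are merged, and
$-\log\rho_\alpha$ is concave in $\alpha$. For probability vectors, the Chernoff
information is
\begin{align}
\label{cher}
\CH(p,q)=\sup_{0<\alpha<1}\big(-\log\rho_\alpha(p,q)\big)
=\min_r\max\{D(r\|p),D(r\|q)\},
\end{align}
where $D$ is the Kullback--Leibler divergence. The second equality follows from
the identity
$-\log\rho_\alpha(p,q)=\min_r\{(1-\alpha)D(r\|p)+\alpha D(r\|q)\}$ and the minimax
theorem. For known distributions $p_1,\dots,p_M$, the error probability of the
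maximum likelihood rule is at most
\begin{align}
\label{ML}
M\exp\big(-t\min_{j\ne\ell}\CH(p_j,p_\ell)\big),
\end{align}
see Chapter 11 in Cover and Thomas \cite{CT}.

For unknown distributions on a fixed finite alphabet, error exponents were
studied by Ziv \cite{Ziv} and Gutman \cite{Gut}. Afser \cite{Af} obtained
nonasymptotic bounds from robust tests. For two classes, Gerber and Polyanskiy
\cite{GP} found the minimax trade-off between $n$ and $t$ for several
nonparametric families. The work closest to our question is that of Gerber, Han
and Polyanskiy \cite{GHP}. They showed that counting the votes of a learned
classifier has optimal sample complexity, up to constant or logarithmic factors,
for discrete distributions, smooth densities and Gaussian sequences. Their results
concern two classes, and the classifier is tailored to the family.

General reductions from many observations to one are known in computational
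learning theory. Vadhan \cite{Vad} and Kothari and Livni \cite{KL} use a hybrid
argument, which turns a test on $t$ observations into a predictor with advantage
of order $1/t$. That is too small to preserve an exponent. Marcussen, Putterman
and Vadhan \cite{MPV} describe the efficient distinguishability of two product
distributions by a partition of the sample space. Our Section~\ref{part} has a
similar aim, but the partition has to be learned from $O(t)$ samples with
exponentially small failure probability.

In the constructions below, cells of partitions may be empty, and constants are
rounded up to integers where needed. Every arbitrary choice is a function of
finitely many discrete variables, so all constructions are measurable.

\section{Elementary classification}
\label{elem}

Let $P,Q$ be distributions on $\Rd$. For a fixed measurable map
$T:(\Rd)^t\to\{-1,1\}$, set
\[
\delta(T;P,Q)=\max\big\{P^t\{T=-1\},\,Q^t\{T=1\}\big\}.
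\]
We first show that an exponentially small $\delta$ yields a constant advantage on a
single observation. The tool is the one-inclusion graph of Haussler, Littlestone
and Warmuth \cite{HLW}, which was applied to weak learning by Helmbold and Warmuth
\cite{HW}. The counting step resembles the tournament argument of Barber et al.\
\cite{BCRT}. To pass from a leave-one-out bound to a bound with high probability
we average over permutations, as Hoeffding \cite{Hoe} did for $U$-statistics; see
Aden-Ali et al.\ \cite{ACSZ} for another method.

We need two facts on graphs. A subset $U$ of the discrete cube spans at most
$\frac12|U|\log_2|U|$ edges (Hart \cite{Hart}). If $k$ is an integer and every
vertex set $U$ of a finite graph spans at most $k|U|$ edges, then the graph has an
orientation with all out-degrees at most $k$ (Hakimi \cite{Hak}).

\begin{prop}
\label{weak}
For each $0<a\le1$ there are $c>0$ and $t_0$ with the following property. For
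$t\ge t_0$ and any $T$, one can compute from $32t$ samples of each of $P$ and $Q$ a
function $f:\Rd\to[-1,1]$ such that, whenever $\delta(T;P,Q)\le e^{-at}$,
\[
\PROB\Big\{\int f\,dP-\int f\,dQ\ge \frac a{40}\Big\}\ge1-e^{-ct}.
\]
\end{prop}

\begin{proof}
Put $m=16t$ and fix $z\in(\Rd)^m$. For $\sigma,\sigma'\in\{-1,1\}^m$, let
$I=\{i:\sigma_i>\sigma'_i\}$ and $J=\{i:\sigma_i<\sigma'_i\}$. Say that $\sigma$
\emph{beats} $\sigma'$ if $|I|,|J|\ge t$, the value of $T$ on the first $t$ points
indexed by $I$ is $1$, and its value on the first $t$ points indexed by $J$ is $-1$.
Two vectors cannot beat each other.

Let $H(z)$ be the set of those $\sigma$ that beat all but at most $2^me^{-at/2}$
vectors. In at least half of the ordered pairs from $H(z)$ the first member does
not beat the second. Hence $|H(z)|^2/2\le|H(z)|2^me^{-at/2}$, and so
\[
|H(z)|\le 2^{m+1-at/2}.
\]
By the two facts above, the subgraph of the cube induced by $H(z)$ has an
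orientation with out-degrees at most $(m+3-at/2)/2$.

Define a prediction $\psi_i\in\{-1,1\}$ of $\sigma_i$ from $z$ and the other
coordinates of $\sigma$ as follows. If both completions lie in $H(z)$, follow the
head of the edge joining them. If only one does, follow that one. Otherwise
predict $1$. For $\sigma\in H(z)$, the number of mistakes is the out-degree of
$\sigma$, therefore
\begin{align}
\label{loo}
\Gamma(z,\sigma):=\frac1m\sum_{i=1}^m\sigma_i\psi_i\ge\frac a{32}-\frac3m .
\end{align}

Now let $(Z_i,\sigma_i)$, $i\le 2m-1$, be i.i.d., where $\sigma_i$ is a fair sign and
$Z_i$ has distribution $P$ if $\sigma_i=1$ and $Q$ otherwise. Apply the above to the
first $m$ pairs and to an independent uniform $\sigma'$. Both $|I|$ and $|J|$ are
binomial with parameters $16t$ and $1/4$, so each is less than $t$ with probability
at most $e^{-t}$. Thus $\sigma$ fails to beat $\sigma'$ with probability at most
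$4e^{-at}$, and Markov's inequality gives
\begin{align}
\label{notH}
\PROB\{\sigma\notin H(Z)\}\le4e^{-at/2}.
\end{align}

For a permutation $\pi$ of the $2m-1$ pairs, consider the first $m$ pairs in the
order $\pi$. Let $\bar\Gamma$ be the average over $\pi$ of the resulting values of
$\Gamma$, and let $\varrho$ be the fraction of permutations for which the label
vector is outside $H$. By (\ref{loo}), $\bar\Gamma\ge a/32-3/m-2\varrho$. If
$3/m\le a/320$, then (\ref{notH}) implies
\begin{align}
\label{Gbar}
\PROB\{\bar\Gamma<a/40\}\le\PROB\{\varrho>a/640\}\le 2560\,e^{-at/2}/a .
\end{align}

For $i\le m$, let $f_{\pi,i}(x)$ be the prediction $\psi_i$ for these $m$ pairs when
the $i$-th point is replaced by $x$. This function depends on only $m-1$ pairs. Let
$\Gamma_{\pi,i}$ be the mean of $\sigma_k f_{\pi,i}(Z_k)$ over the other $m$ pairs,
and let $f$ be the average of all $f_{\pi,i}$. Exchanging the $i$-th pair with one
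of the last $m-1$ pairs does not change $f_{\pi,i}$. Hence the average of all
$\Gamma_{\pi,i}$ equals $\bar\Gamma$. Conditioning on the $m-1$ pairs, Hoeffding's
lemma gives
\[
\EXP\exp\Big(\lambda\Big(\Gamma_{\pi,i}-\frac12\int f_{\pi,i}\,d(P-Q)\Big)\Big)
\le e^{\lambda^2/(2m)},\qquad\lambda>0 .
\]
By Jensen's inequality, the same bound holds for
$\bar\Gamma-\frac12\int f\,d(P-Q)$. This variable therefore exceeds $a/80$ with
probability at most $e^{-m(a/80)^2/2}$. Together with (\ref{Gbar}), this proves the
claim.
\end{proof}

\section{Partitioning classification}
\label{part}

For a finite partition $\A$, write $P_\A=(P(A))_{A\in\A}$. Suppose that the cell
probabilities do not explain the exponent of $T$. Then we can reweight $P$ and $Q$
so that they agree on $\A$ while $T$ still separates them, and
Proposition~\ref{weak} supplies a useful refinement. The process stops by an energy
increment argument of the kind used for regularity lemmas, cf.\ Frieze and Kannan
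\cite{FK}.

\begin{prop}
\label{partition}
For each $0<\eta<1$ there is a constant $C_1$ with the following property. For
$t\ge C_1$ and any $T$, one can compute from $C_1t$ samples of each of $P$ and $Q$ a
partition $\A$ with at most $C_1$ cells such that, for all $P$ and $Q$, with
probability at least $1-e^{-t/\eta}$,
\[
\CH(P_\A,Q_\A)\ge\epsilon-\eta,\qquad\text{where}\quad
\epsilon=\min\Big\{-\frac1t\log\delta(T;P,Q),\ \frac1\eta\Big\}.
\]
\end{prop}

\begin{proof}
Let $H_2$ be the binary entropy function, in nats. Choose $0<\xi<1/4$ such that
\[
\frac{x+H_2(2\xi)}{1-2\xi}\le x+\frac\eta2\qquad\text{for }0\le x\le\frac1\eta .
\]
Put $L=2\exp(2(1+1/\eta)/\xi)$, choose $0<\lambda\le1$ with
$(1+\lambda)L^\lambda\le1+\eta^2/4$, and set $a=\lambda\eta/8$. These constants depend
only on $\eta$. For a probability vector $r$ on a partition $\A$, define
\[
P^r=\sum_{A\in\A}r(A)P(\cdot\mid A),\qquad Q^r=\sum_{A\in\A}r(A)Q(\cdot\mid A).
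\]

\emph{Reweighting.} Suppose that $\A$ has at most $K$ cells and
$\CH(P_\A,Q_\A)<\epsilon-\eta$. By (\ref{cher}), some $r_0$ has divergence less than
$\epsilon-\eta$ from both $P_\A$ and $Q_\A$. Since
$\sum r_0\log^+(r_0/P_\A)\le D(r_0\|P_\A)+1$, and likewise for $Q$, the cells with
$r_0(A)>\frac L2\min\{P(A),Q(A)\}$ have total $r_0$-mass at most $\xi$. Delete them,
round the other entries down to multiples of $\xi/K$, and normalize. Call the
result $r$.

Then $r_0=vr+(1-v)r'$ for a probability vector $r'$ and some $v\ge1-2\xi$. This
implies $vD(r\|P_\A)\le D(r_0\|P_\A)+H_2(v)$, and likewise for $Q$. Consequently,
\begin{align}
\label{r}
r\le L\min\{P_\A,Q_\A\},\qquad
\max\{D(r\|P_\A),D(r\|Q_\A)\}\le\epsilon-\eta/2 .
\end{align}
Moreover, $P(A),Q(A)\ge2\xi/(KL)$ whenever $r(A)>0$, and $r$ belongs to a finite
list that depends only on $K$ and $\xi$.

For $0\le x\le L$, a comparison of second derivatives shows that
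\[
x^{1+\lambda}-1-(1+\lambda)(x-1)\le\lambda(1+\lambda)L^\lambda(x\log x-x+1).
\]
Substituting $x=dP^r/dP$ and using (\ref{r}), we get
$\int(dP^r/dP)^{1+\lambda}dP\le e^{\lambda(\epsilon-\eta/4)}$. By H\"older's
inequality,
\[
(P^r)^t\{T=-1\}\le
\big(e^{t\lambda(\epsilon-\eta/4)}\big)^{1/(1+\lambda)}
\big(e^{-t\epsilon}\big)^{\lambda/(1+\lambda)}\le e^{-at}.
\]
The same argument applies to $Q$, so $\delta(T;P^r,Q^r)\le e^{-at}$.

\emph{Refinement.} One stage of the construction uses fresh samples and does the
following for every $r$ in the list. It simulates samples from $P^r$ and $Q^r$ by
drawing a cell according to $r$ and taking the next unused sample of $P$,
respectively $Q$, in that cell. It then runs Proposition~\ref{weak} independently
$\lceil2/(c\eta)\rceil$ times, returning $f=0$ if the samples run out. Finally, all
functions obtained are rounded toward zero to multiples of $a/160$, and $\A$ is
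refined by their level sets. Call the new partition $\A'$.

Consider the vector $r$ in (\ref{r}). Its cells have probability at least
$2\xi/(KL)$. So, with $C't$ fresh samples, where $C'$ depends only on $K$ and $\eta$,
the samples run out with probability at most $e^{-2t/\eta}$. With an unlimited
supply, the simulated samples would be exactly i.i.d. Hence, with probability at
least $1-2e^{-2t/\eta}$, one of the rounded functions $f$ satisfies
$\int f\,d(P^r-Q^r)\ge a/80$.

Let $V_A$ be the total variation distance between $P(\cdot\mid A)$ and
$Q(\cdot\mid A)$ on $\A'$. On the event just described,
$\sum_Ar(A)V_A\ge a/160$. Two distributions at total variation distance $V$ satisfy
$\rho_{1/2}\le1-V^2/2$. Therefore, by (\ref{r}),
\[
\rho_{1/2}(P_\A,Q_\A)-\rho_{1/2}(P_{\A'},Q_{\A'})
\ge\sum_{A:\,r(A)>0}\sqrt{P(A)Q(A)}\,\frac{V_A^2}2
\ge\frac{(a/160)^2}{2L}=:\Delta .
\]

\emph{Iteration.} Start from the trivial partition and perform
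$\lfloor1/\Delta\rfloor+1$ stages. Since $\Delta$ does not depend on $K$, the number
of stages and the final number of cells are bounded in terms of $\eta$, and $O(t)$
samples are used. The coefficient $\rho_{1/2}$ lies in $[0,1]$, so it cannot drop by
$\Delta$ at every stage. Outside an event of probability at most
$2(1/\Delta+1)e^{-2t/\eta}$, one of the partitions therefore has Chernoff
information at least $\epsilon-\eta$. Further refinement preserves this property.
\end{proof}

\section{Classification by learned utility functions}
\label{util}

Proposition~\ref{partition} gives a small partition for each pair of classes.
Their common refinement may have exponentially many cells in $M^2$, so we do not
estimate its cell probabilities. Instead we choose the utility functions
sequentially, using multiplicative weights (Freund and Schapire \cite{FS}) and a
minimax step as in defensive forecasting (Vovk, Takemura and Shafer \cite{VTS}).

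\begin{theorem}
\label{upper}
For each $0<\eta<1$ there is a constant $C$ with the following property. Let
$d\ge1$, $M\ge2$, $n\ge0$, $t\ge C\log M$ and $0<\gamma\le1$, and let $g$ be any rule
based on $\D_n$ and $t$ observations. Then from at most $n+CM^\gamma t$ training
samples per class one can compute utility functions $0\le h_j\le\log(CM)$ whose
aggregated classifier $\widehat g$ satisfies (\ref{main}) for all
$\nu_1,\dots,\nu_M$.
\end{theorem}

\begin{proof}
Condition on $\D_n$ and on the randomization of $g$. For $j<\ell$, let $T_{j,\ell}=1$
if $g=j$ and $T_{j,\ell}=-1$ otherwise, and put
\[
\epsilon_{j,\ell}=\epsilon_{\ell,j}
=\min\Big\{-\frac1t\log\delta(T_{j,\ell};\nu_j,\nu_\ell),\ \frac1\eta\Big\}.
\]
Set $\theta=\eta^2/8$ and $\omega=3(2\zeta)^\theta$. Here $0<\zeta<1/4$ depends only on
$\eta$ and is so small that $\omega\le1$ and
\begin{align}
\label{zeta}
\frac{(1+2\zeta)(e^{\eta/2}+2\omega e^{1/\eta})+\zeta e^{1/\eta}}{1-2\zeta}
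\le e^{3\eta/4}.
\end{align}
If $p,q$ are probability vectors and $p',q'$ are nonnegative vectors of mass at most
$2\zeta$, then subadditivity and H\"older's inequality give
\begin{align}
\label{cont}
\rho_\alpha(p+p',q+q')\le\rho_\alpha(p,q)+\omega,\qquad\theta\le\alpha\le1-\theta .
\end{align}

\emph{Step 1: partitions.} Apply Proposition~\ref{partition}, with $\eta/4$ in place
of $\eta$, to every $T_{j,\ell}$. The same $C_1t$ new samples of a class serve for all
pairs containing it. We obtain partitions $\A_{j,\ell}=\A_{\ell,j}$. Write
$\rho_\alpha^{j,\ell}$ for $\rho_\alpha$ computed on $\A_{j,\ell}$. A nonnegative concave
function on $(0,1)$ attains on $[\theta,1-\theta]$ at least the fraction $1-2\theta$ of
its supremum. Hence each pair satisfies, with probability at least
$1-e^{-4t/\eta}$,
\begin{align}
\label{step1}
\min_{\theta\le\alpha\le1-\theta}\rho_\alpha^{j,\ell}(\nu_j,\nu_\ell)
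\le e^{-\epsilon_{j,\ell}+\eta/2}.
\end{align}

\emph{Step 2: a convex confidence set.} Let $\widehat\nu_j$ be the empirical
distribution of $C_2t$ new samples of class $j$, and let $\A$ be the common
refinement of all $\A_{j,\ell}$. Let $\cal K$ be the set of $M$-tuples
$p=(p_1,\dots,p_M)$ of probability vectors on $\A$ such that
\[
\sum_{A\in\A_{j,\ell}}|p_j(A)-\widehat\nu_j(A)|\le\zeta\qquad\text{for all }j\ne\ell .
\]
This set is nonempty, compact and convex. Let $\nu$ denote the tuple of true cell
probabilities on $\A$. By Hoeffding's inequality,
\[
\PROB\{\nu\notin{\cal K}\}\le M^22^{C_1}e^{-C_2t\zeta^2/2}\le M^2e^{-4t/\eta}
\]
for a suitable $C_2$ depending only on $\eta$.

Let $\alpha_{j,\ell}$ minimize $\rho_\alpha^{j,\ell}(\widehat\nu_j,\widehat\nu_\ell)$ over
$[\theta,1-\theta]$, let $\widehat\rho_{j,\ell}$ be the minimum, and put
$c_{j,\ell}=(\widehat\rho_{j,\ell}+\omega)^\gamma$. If $\nu\in\cal K$ and (\ref{step1})
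holds, then (\ref{cont}) gives
\begin{align}
\label{c}
c_{j,\ell}\le\big(e^{-\epsilon_{j,\ell}+\eta/2}+2\omega\big)^\gamma
\le e^{-\gamma\epsilon_{j,\ell}}\big(e^{\eta/2}+2\omega e^{1/\eta}\big).
\end{align}

\emph{Step 3: a minimax choice.} Let $\cal U$ be the set of tuples
$h=(h_1,\dots,h_M)$ of functions from $\A$ to $[0,\log(1+M/\zeta)]$, and put
\[
\Lambda_{j,\ell}(h,p)
=\sum_{A\in\A}p_j(A)\,e^{\gamma\alpha_{j,\ell}(h_\ell(A)-h_j(A))}.
\]
For $p\in\cal K$, let $\bar p=\frac1M\sum_jp_j$ and
$h_j^p=\log(1+p_j/(\zeta\bar p))$, where $0/0=0$. Then $h^p\in\cal U$. Using Jensen's
inequality, merging cells and applying (\ref{cont}), we obtain
\[
\Lambda_{j,\ell}(h^p,p)
\le\big(\rho^{j,\ell}_{\alpha_{j,\ell}}(p_j+\zeta\bar p,\ p_\ell+\zeta\bar p)\big)^\gamma
\le c_{j,\ell}.
\]
The function $\Lambda_{j,\ell}$ is continuous, convex in $h$ and linear in $p$. By the
minimax theorem, for any weights $w_{j,\ell}\ge0$ there is thus an $h\in\cal U$ with
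\begin{align}
\label{mm}
\sum_{j\ne\ell}w_{j,\ell}\big(\Lambda_{j,\ell}(h,p)-c_{j,\ell}\big)\le0
\qquad\text{for all }p\in{\cal K}.
\end{align}

\emph{Step 4: sequential learning.} Put
\[
B=(1+M/\zeta)^\gamma\le2M^\gamma/\zeta,\qquad\lambda=\zeta/B,\qquad
N=\lceil8Bt/(\eta\zeta^2)\rceil .
\]
This is the only step whose sample size depends on $M$. Start with
$w^0_{j,\ell}=1$. In round $i=1,\dots,N$, choose $h^i$ by (\ref{mm}) for the weights
$w^{i-1}$. Then take one new sample of each class $j$, denote its cell by $A^i_j$, and
set
\[
\xi^i_{j,\ell}=e^{\gamma\alpha_{j,\ell}(h^i_\ell(A^i_j)-h^i_j(A^i_j))},\qquad
w^i_{j,\ell}=w^{i-1}_{j,\ell}\big(1+\lambda(\xi^i_{j,\ell}-c_{j,\ell})\big).
\]
The utility functions are $h=\frac1N\sum_ih^i$, regarded as functions on $\Rd$ that
are constant on the cells of $\A$.

Condition on Steps 1 and 2, and suppose that $\nu\in\cal K$. Both $\xi^i_{j,\ell}$ and
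$c_{j,\ell}$ lie in $[0,B]$, so the weights are positive. Given the past,
$\xi^i_{j,\ell}$ has mean $\Lambda_{j,\ell}(h^i,\nu)$. By (\ref{mm}), the sum of the
weights is a supermartingale, and so $\EXP w^N_{j,\ell}\le M^2$.

Fix a pair and let $x=\lambda(\xi^i_{j,\ell}-c_{j,\ell})$. Then $|x|\le\zeta$, so that
$(1+x)^{-1}\le1-x+2x^2$ and $x^2\le\zeta\lambda(\xi^i_{j,\ell}+c_{j,\ell})$. Given the
past, the mean of $(1+x)^{-1}$ is therefore at most $e^{-\lambda G_i}$, where
\[
G_i=(1-2\zeta)\Lambda_{j,\ell}(h^i,\nu)-(1+2\zeta)c_{j,\ell}.
\]
It follows that $\EXP\{e^{\lambda\sum_iG_i}/w^N_{j,\ell}\}\le1$, and the
Cauchy--Schwarz inequality yields $\EXP e^{\lambda\sum_iG_i/2}\le M$. Hence
\[
\PROB\Big\{\frac1N\sum_{i=1}^NG_i>\zeta\Big\}\le Me^{-\lambda N\zeta/2}\le Me^{-4t/\eta}.
\]
Combine this with the convexity of $\Lambda_{j,\ell}$, with (\ref{c}) and with
(\ref{zeta}). For each pair, with probability at least $1-3M^2e^{-4t/\eta}$ over all
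new samples,
\[
\Lambda^*_{j,\ell}:=\min\{1,\Lambda_{j,\ell}(h,\nu)\}
\le e^{-\gamma\epsilon_{j,\ell}+3\eta/4}.
\]

\emph{Step 5: the error probability.} Since $\gamma\epsilon_{j,\ell}\le1/\eta$, the
conditional mean of $(\Lambda^*_{j,\ell})^t$ is at most
$4M^2e^{3\eta t/4}e^{-\gamma t\epsilon_{j,\ell}}$. Now remove the conditioning made at the
start of the proof. We have $\EXP\,\delta(T_{j,\ell};\nu_j,\nu_\ell)\le2P_e(g)$, so
Jensen's inequality gives
\begin{align}
\label{final}
\EXP\{(\Lambda^*_{j,\ell})^t\}\le12M^2e^{3\eta t/4}\max\{P_e(g),e^{-t/\eta}\}^\gamma .
\end{align}
By Chernoff's bound,
\begin{align}
\label{duel}
\PROB\Big\{\sum_{i=1}^th_\ell(\bV_i)\ge\sum_{i=1}^th_j(\bV_i)\ \Big|\ Y=j\Big\}
\le\EXP\{(\Lambda^*_{j,\ell})^t\}.
\end{align}
Sum over $\ell\ne j$, and choose $C$ so large that $t\ge C\log M$ implies
$12M^3\le e^{\eta t/4}$.
\end{proof}

The same utility functions also work with $s<t$ observations. Indeed, the right-hand
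side of (\ref{duel}) then becomes
$\EXP\{(\Lambda^*_{j,\ell})^s\}\le(\EXP\{(\Lambda^*_{j,\ell})^t\})^{s/t}$. In particular,
if $\gamma=1$ and $P_e(g)\le e^{-Et}$ with $E\le1/\eta$, then
\[
\PROB\{\argmax\nolimits_k h_k(\bX)=\ell\mid Y=j\}\le e^{-E+\eta},\qquad j\ne\ell .
\]
So an exponent achieved from relations among the repeated observations can also be
achieved on single observations, once the additional training data are available.

Robust procedures for several classes are usually assembled from pairwise
comparisons, see Devroye, Gy\"orfi and Lugosi \cite{DGL} and the survey of Fau\ss,
Zoubir and Poor \cite{FZP}. For rules of this kind the factor $M$ is not needed.

\begin{prop}
\label{pairs}
For each $0<\eta<1$ there is a constant $C$ such that, for $t\ge C\log M$ and any
rule $g$ based on $\D_n$, one can compute functions $h_{j,\ell}=-h_{\ell,j}$ from
$n+Ct$ samples per class with the following property. Any rule that decides $j$
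when $\sum_ih_{j,\ell}(\bV_i)>0$ for all $\ell\ne j$ satisfies (\ref{main}) with
$\gamma=1$ for all $\nu_1,\dots,\nu_M$.
\end{prop}

\begin{proof}
For each $T_{j,\ell}$, carry out Steps 1--4 with $\gamma=1$ and with only the two
classes $j$ and $\ell$. Use the same new samples for all pairs. Let $h_{j,\ell}$ be the
utility of $j$ minus the utility of $\ell$. Then (\ref{final}) and (\ref{duel}) hold
with $M=2$, and a union bound over $\ell$ completes the proof.
\end{proof}

\section{Classification by contaminated nominal densities}
\label{nomi}

Let $p_1,\dots,p_M$ be known nominal distributions on $\R$ with densities. For
$\pi_0>0$, let $\cal F$ be the family of all tuples $(\nu_1,\dots,\nu_M)$ of the form
\[
\nu_j=(1-\pi_j)p_j+\pi_j\delta_{x_j},\qquad0\le\pi_j\le\pi_0,\quad x_j\in\R .
\]
One may think of a sensor that sometimes reports a fixed but unknown value. A
general rule can discard repeated values. An aggregated classifier can guard against
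the atom only through its choice of utility functions.

\begin{theorem}
\label{lower}
For each $0<\kappa<1$ there are constants $1<E\le700(1-\kappa)^{-2}$, $\pi_0>0$ and
$M_0$ with the following property. For every $M\ge M_0$ there are nominal
distributions $p_1,\dots,p_M$ such that, for all sufficiently large $t$:

\noindent\textbf{a)} There is a rule $g$ that uses no training data and has
$P_e(g)\le e^{-Et}$ for every member of $\cal F$.

\noindent\textbf{b)} Every aggregated classifier $\widehat g$ whose utility functions
are computed from at most $M^\kappa t$ training samples per class has
$P_e(\widehat g)\ge e^{-(E-1)t}$ for some member of $\cal F$.
\end{theorem}

No boundedness or integrability of the utility functions is assumed. The proof
uses only that the differences $h_\ell-h_j$ sum to zero along a closed walk of labels.
We construct a random point together with a random closed walk. Given any step
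$j\to\ell$ of the walk, the point has a distribution that class $j$ can imitate at a
cost in the exponent of less than $E$. On some steps the imitation needs occasional
outliers, and these are supplied by an atom missed by the training data. Each
outlier then costs about $\kappa\log M$, instead of about $\log M$ under the nominal
distribution.

\begin{proof}
In this proof, divergences and Chernoff informations are measured in bits. Put
\[
s=\Big\lceil\frac{10}{1-\kappa}\Big\rceil,\qquad k=8s^2,\qquad k'=k+\frac{2k}s,\qquad
\pi_0=2^{-k},\qquad E=(k-3)\log2 .
\]
Since $10\le s\le11/(1-\kappa)$, the number $E$ is in the stated range. For large $M$,
set
\[
R=\Big\lfloor\frac{\log_2M}{(s+2)k}\Big\rfloor,\qquad S=sRk+k^2,\qquad
\mu=\frac{s+4}{s^2R},\qquad\bar\mu=1-(1-\mu)^R .
\]
Then
\begin{align}
\label{mubar}
\bar\mu\ge\mu R-\frac{(\mu R)^2}2\ge\frac1s+\frac3{s^2}.
\end{align}

Let $\Omega$ be the finite set of triples $(y,u,z)$, where $y\in\{0,1\}^S$,
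$u\in\{0,1\}^{Rk'}$, and $z$ consists of one word $z_c\in\{0,1\}^{sk}$ for each
$c\in\{0,1\}^S$. Represent the elements of $\Omega$ by disjoint unit intervals, and
distributions on $\Omega$ by the corresponding histogram densities.

On any space of binary words of fixed length, let $U$ be the uniform distribution and
$U_v$ the uniform distribution on the words with prefix $v$. Put
\[
\varphi_v=(1-2^{-k})U_v+2^{-k}U .
\]
For the empty word, $\varphi_\emptyset=U$. By convexity of the divergence,
\begin{align}
\label{mix}
D\big(\lambda U_v+(1-\lambda)U\,\big\|\,\varphi_v\big)\le1+(1-\lambda)k,
\qquad0\le\lambda\le1 .
\end{align}

\emph{The closed walk.} Let $X$ be uniform on the union of the intervals, and let
$(y,u,z)$ be its triple. Independently, let $\tau$ be geometric on $\{1,2,\dots\}$ with
success probability $\mu$. Put $c_\tau=y$, and let the words $c_r$, $r<\tau$, be
independent and uniform on $\{0,1\}^S$. For $r\le\tau$, independently, let
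$b_r=z_{c_r}$ with probability $s^{-2}$, and let $b_r$ be a fresh uniform word of length
$sk$ otherwise.

Let $w_r$ and $w'_r$ be the prefixes of $u$ of lengths $(R-r)k'$ and $(R-r)k'+k$. Put
$v_r=\emptyset$ for $r<\tau$ and $v_r=y$ for $r\ge\tau$. The walk visits \emph{plain}
labels $(v,w)$ and \emph{trial} labels $[c,b,w]$. It starts at $(\emptyset,u)$ and has
two phases.

In the first phase, for $r=1,\dots,R$, it makes the steps
\begin{align*}
&(\emptyset,w_{r-1})\to[c_r,b_r,w'_r]\to(v_r,w_r)&&\text{if }r\le\tau,\\
&(y,w_{r-1})\to(y,w_r)&&\text{if }r>\tau .
\end{align*}

For the second phase, let $y'=y$ if $\tau\le R$, and let $y'$ be a fresh uniform word of
length $S$ otherwise. For $i=1,\dots,sR-1$, the walk moves to the plain label formed by
the first $S-ik$ bits of $y'$ and the first $ik'/s$ bits of $u$. Its last step returns
to $(\emptyset,u)$.

The classes are the labels visited with positive probability. There are at most
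$(s+3)R\,2^{S+Rk'+sk+1}$ of them. This is less than $M$ for large $M$, because
$S+Rk'=(s+1+2/s)Rk+k^2$. Each remaining class is given the uniform distribution on a
further unit interval of its own.

\emph{The nominal distributions.} Under the nominal distribution of a label, the words
$y$, $u$ and all $z_c$ are independent, with
\begin{align*}
(v,w):&\quad y\sim\varphi_v,\quad u\sim U_w,\\
[c,b,w]:&\quad y\sim\tfrac12(U_c+U),\quad u\sim U_w,\quad z_c\sim\varphi_b .
\end{align*}
All words not listed are uniform. We claim that
\begin{align}
\label{sep}
2^{-\CH(p_j,p_\ell)}\le5\cdot2^{-k}\qquad\text{for all }j\ne\ell .
\end{align}
Since $\rho_\alpha$ is a product of factors at most one, it suffices to bound some of
the factors. If $v$ extends $v'$, then
$\rho_\alpha(U_v,U_{v'})=2^{-\alpha(|v|-|v'|)}$. If neither word extends the other, this
coefficient is zero. Also, $\rho_\alpha(U,U_v)=2^{-(1-\alpha)|v|}$. We distinguish four
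cases.

(i) The labels are plain with different first words, or one is a trial label and the
other is a plain label with $0<|v|<S$. Nonempty first words have lengths at least
$k^2$, and these lengths differ by multiples of $k$. In a suitable order, the two
distributions of $y$ are therefore $p$ and $\varphi_{v'}$ with $|v'|\ge k^2$, where $p$ is
$U$ or a mixture of $U$ and some $U_v$ with $v\ne v'$ and $|v|\ge|v'|$. For
$\alpha=1-1/k$, subadditivity gives
\[
\rho_\alpha(p,\varphi_{v'})\le2^{-\alpha k}+2^{-(1-\alpha)k^2}+2^{-\alpha k}=5\cdot2^{-k}.
\]

(ii) The last words $w\ne w'$ of the two labels have equal lengths, or lengths that
differ by at least $k$. Put the longer one first and take $\alpha=1-1/k$. Then
$\rho_\alpha(U_w,U_{w'})\le2\cdot2^{-k}$.

(iii) The labels are $[c,b,w]\ne[c',b',w]$. Take $\alpha=1/2$. If $c\ne c'$, the
coordinates $z_c$ and $z_{c'}$ together contribute at most
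$(2^{-sk/2}+2^{-k/2})^2\le4\cdot2^{-k}$. If $c=c'$, then $z_c$ contributes at most
$2^{-k}+2\cdot2^{-(s+1)k/2}\le3\cdot2^{-k}$.

(iv) The only remaining pairs are $(v,w)$ and $[c,b,w']$ with $|w|=|w'|+2k/s$. For
$\alpha=1-1/s$, the coordinates $u$ and $z_c$ together contribute at most
\[
2^{-2\alpha k/s}\big(2^{-k}+2^{-\alpha k}\big)\le2\cdot2^{-\alpha(1+2/s)k}\le2\cdot2^{-k}.
\]
This proves (\ref{sep}).

\medskip
\noindent\textbf{a)} Call an observation clean if it comes from the nominal
distribution. Delete all values that occur more than once. Almost surely, what
remains are the clean observations and at most one outlier.

Let $I$ and $I'$ range over sets of at most one remaining observation. Call a class
admissible if there is an $I$ such that, for every $I'$, the nominal maximum likelihood
rule selects this class after $I\cup I'$ is removed. Let $g$ select an admissible class
if there is one.

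Suppose that the maximum likelihood rule is correct on the clean sample and on each
subsample omitting one clean observation. Then the true class is admissible, by taking
$I$ to be the set of outliers. No other class is admissible, by taking $I'$ to be that
set. Put $\rho=5\cdot2^{-k}$. Conditioning on the number of clean observations and using
(\ref{ML}) and (\ref{sep}), we obtain, for large $t$,
\[
P_e(g)\le(t+1)M\rho^{-1}(\pi_0+\rho)^t\le2^{-(k-3)t}=e^{-Et}.
\]

\medskip
\noindent\textbf{b)} \emph{The cost of a step.} Call $e=(j,\ell)$ an edge if the walk
makes the step $j\to\ell$ with positive probability. A walk uses each edge at most
once. Let $Q_e$ be the distribution of $X$ given that $e$ is used. Under $Q_e$, the
words $y$, $u$ and all $z_c$ are independent. In the first phase, $u$ has the same
distribution under $Q_e$ as under $p_j$, because the prefixes get shorter. There are
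four kinds of edges.

If $e$ enters a trial label $[c,b,w]$, then $y\sim(1-\mu)U+\mu U_c$ and
$z_c\sim s^{-2}U_b+(1-s^{-2})U$. Splitting the distribution of $y$ into its two terms,
we get
\begin{align}
\label{enter}
Q_e=(1-\mu)Q'_e+\mu Q''_e,\qquad D(Q'_e\|p_j)\le s^{-2}\cdot sk=k/s .
\end{align}

If $e$ leaves $[c,b,w]$, then $y$ has distribution $U$ or $U_c$, and $z_c$ is as above.
By (\ref{mix}), $D(Q_e\|p_j)\le2+(1-s^{-2})k=k-6$.

If $e$ is any other edge of the first phase, then $j=(v,w)$ with $y=v$, and
$D(Q_e\|p_j)\le1$.

If $e$ belongs to the second phase and $j=(v,w)$, then $\ell$ reveals $k'/s$ further bits
of $u$. On the first step of this phase $y\sim U_v$, and on the later steps
$y\sim\bar\mu U_v+(1-\bar\mu)U$. By (\ref{mix}) and (\ref{mubar}),
\[
D(Q_e\|p_j)\le k'/s+1+(1-\bar\mu)k\le1+(1-s^{-2})k=k-7 .
\]

Thus every edge that does not enter a trial label satisfies
\begin{align}
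\label{other}
D(Q_e\|p_j)\le k-6 .
\end{align}
Put $K=M^\kappa$. As $M\to\infty$, we have $\mu\to0$ and
$\mu\log_2M\to(1+4/s)(1+2/s)k\le(1+7/s)k$. Since $\kappa\le1-10/s$, we can choose
$M_0$ such that, for $M\ge M_0$, we have $\mu\le\pi_0$ and
\begin{align}
\label{budget}
k/s+\mu\log_2K+3\mu\le k-6 .
\end{align}
From now on $M$ is fixed. Positive constants $\beta,\beta'$ may depend on $M$ and
$\kappa$, but not on $t$ or on the classifier.

\emph{Some edge is misclassified.} Fix any utility functions. For $e=(j,\ell)$, put
$\Delta_e=h_\ell-h_j$. Let $F_e$ be the set of $t$-tuples on which the sum of $\Delta_e$
is positive if $\ell>j$, and nonnegative if $\ell<j$. On $F_e$ we have
$\widehat g\ne j$.

Take $\lceil t/\beta'\rceil$ independent copies of $X$ and its walk, where $\beta'$ is
half the smallest probability of an edge. For large $t$, with probability at least
$1/2$, every edge is used by at least $t$ copies. On this event, for each edge $e$,
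arrange the points of the copies using $e$ on a circle, in the order of their indices.
As in Katona's cycle method \cite{Kat}, consider all arcs of $t$ consecutive points.

Each point of a circle lies in exactly $t$ arcs, and the values $\Delta_e(X)$ sum to
zero along each walk. Hence the sums of $\Delta_e$ over all arcs of all circles add up
to zero. Either one of them is positive, or all of them vanish. Since a closed walk
contains an edge with $\ell<j$, in both cases some arc of some edge $e$ lies in $F_e$.

Given which copies use $e$, each of its arcs has distribution $Q_e^t$. A union bound
therefore gives $\lceil t/\beta'\rceil\sum_eQ_e^t(F_e)\ge1/2$. Now let the utility
functions be computed from training data drawn from $p_1,\dots,p_M$, and take
expectations. There is an edge $e=(j,\ell)$ such that
\begin{align}
\label{bad}
\EXP\,Q_e^t(F_e)\ge\beta/t .
\end{align}

\emph{Change of measure.} Suppose first that $e$ satisfies (\ref{other}). Under
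$Q_e^t$, the variable $\log_2(dQ_e^t/dp_j^t)$ is a sum of bounded i.i.d.\ terms, so it
exceeds $(k-11/2)t$ with exponentially small probability. By (\ref{bad}), for the
uncontaminated member of $\cal F$ and for large $t$,
\[
P_e(\widehat g)\ge\frac\beta{2t}\,2^{-(k-11/2)t}.
\]

Suppose next that $e$ enters a trial label. By (\ref{enter}), a sample from $Q_e^t$ is
obtained by marking each position with probability $\mu$, and drawing from $Q''_e$ at
the marked positions and from $Q'_e$ elsewhere. Consider the \emph{tied} experiment, in
which all marked positions receive the same point $x_0\sim Q''_e$.

A tuple in $F_e$ stays in $F_e$ if all marked points are replaced by the marked point
with the largest $\Delta_e$. Given the marks, there are at most $t$ choices for this
point, and each fixed choice produces the tied experiment. Thus $F_e$ has probability
at least $\beta/t^2$ in the tied experiment.

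Now change the marking probability to $\pi=\mu/K$, and change $Q'_e$ to $p_j$. The
logarithm of the likelihood ratio of the tied experiment with respect to the new one is
a sum of $t$ bounded i.i.d.\ terms, each with mean at most $\mu\log_2K+k/s$. So, for
large $t$, the new probability of $F_e$ is at least
\[
\frac\beta{2t^2}\,2^{-(\mu\log_2K+k/s+1/2)t}.
\]
This bound holds on average over $x_0$, and hence for some fixed $x_0$. For this $x_0$
the observations are i.i.d.\ according to $\nu_j=(1-\pi)p_j+\pi\delta_{x_0}$.

Let all other classes be uncontaminated. The training data of this member of $\cal F$
miss the atom with probability at least $(1-\pi)^{Kt}\ge2^{-3\mu t}$. Given this event,
they have the nominal distribution. By (\ref{budget}),
\[
P_e(\widehat g)\ge\frac\beta{2t^2}\,2^{-(k-11/2)t}.
\]
In both cases, $P_e(\widehat g)\ge2^{-(k-5)t}\ge e^{-(E-1)t}$ for all large $t$.
\end{proof}

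The two theorems can be stated together. Let $K(M,\eta)$ be the infimum of those
$K\ge1$ for which, for all sufficiently large $t$ and all $d$ and $n$, every rule can be
converted into an aggregated classifier that uses at most $n+Kt$ samples per class and
satisfies (\ref{main}) with $\gamma=1$ for all distributions. Theorem~\ref{upper} gives
$K(M,\eta)\le C(\eta)M$. Theorem~\ref{lower} gives $K(M,\eta)\ge M^\kappa$ for
$\eta<1/E$ and $M\ge M_0$. Therefore
\[
\lim_{\eta\to0}\ \liminf_{M\to\infty}\frac{\log K(M,\eta)}{\log M}
=\lim_{\eta\to0}\ \limsup_{M\to\infty}\frac{\log K(M,\eta)}{\log M}=1 .
\]
For a fixed $\kappa<1$ and $M\to\infty$, the fraction of an arbitrary fixed exponent
that can be guaranteed with $M^\kappa t$ further samples per class lies between $\kappa$
and $1-(1-\kappa)^2/700$. We have not determined its exact value.

\begin{thebibliography}{99}

\bibitem{ACSZ}
I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy.
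Optimal PAC bounds without uniform convergence.
In \emph{Proc.\ 64th IEEE Symposium on Foundations of Computer Science}, 2023.

\bibitem{Af}
H. Afser.
Statistical classification via robust hypothesis testing: non-asymptotic and simple
bounds. arXiv:2108.12607, 2021.

\bibitem{AGW}
H. Afser, L. Gy\"orfi and H. Walk.
Repeated observations for classification. arXiv preprint, July 2023.

\bibitem{BCRT}
R. F. Barber, E. J. Cand\`es, A. Ramdas and R. J. Tibshirani.
Predictive inference with the jackknife+.
\emph{Annals of Statistics}, 49:486--507, 2021.

\bibitem{CT}
T. M. Cover and J. A. Thomas.
\emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.

\bibitem{DGL}
L. Devroye, L. Gy\"orfi and G. Lugosi.
A note on robust hypothesis testing.
\emph{IEEE Transactions on Information Theory}, 48:2111--2114, 2002.

\bibitem{FZP}
M. Fau\ss, A. M. Zoubir and H. V. Poor.
Minimax robust detection: classic results and recent advances.
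arXiv:2105.09836, 2021.

\bibitem{FS}
Y. Freund and R. E. Schapire.
Adaptive game playing using multiplicative weights.
\emph{Games and Economic Behavior}, 29:79--103, 1999.

\bibitem{FK}
A. Frieze and R. Kannan.
Quick approximation to matrices and applications.
\emph{Combinatorica}, 19:175--220, 1999.

\bibitem{GHP}
P. R. Gerber, Y. Han and Y. Polyanskiy.
Minimax optimal testing by classification. arXiv:2306.11085, 2023.

\bibitem{GP}
P. R. Gerber and Y. Polyanskiy.
Likelihood-free hypothesis testing. arXiv:2211.01126, 2022.

\bibitem{Gut}
M. Gutman.
Asymptotically optimal classification for multiple tests with empirically observed
statistics. \emph{IEEE Transactions on Information Theory}, 35:401--408, 1989.

\bibitem{Hak}
S. L. Hakimi.
On the degrees of the vertices of a directed graph.
\emph{Journal of the Franklin Institute}, 279:290--308, 1965.

\bibitem{Hart}
S. Hart.
A note on the edges of the $n$-cube.
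\emph{Discrete Mathematics}, 14:157--163, 1976.

\bibitem{HLW}
D. Haussler, N. Littlestone and M. K. Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points.
\emph{Information and Computation}, 115:248--292, 1994.

\bibitem{HW}
D. P. Helmbold and M. K. Warmuth.
On weak learning.
\emph{Journal of Computer and System Sciences}, 50:551--573, 1995.

\bibitem{Hoe}
W. Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{Kat}
G. O. H. Katona.
A simple proof of the Erd\H{o}s--Chao Ko--Rado theorem.
\emph{Journal of Combinatorial Theory, Series B}, 13:183--184, 1972.

\bibitem{KL}
P. K. Kothari and R. Livni.
Agnostic learning by refuting. arXiv:1709.03871, 2017.

\bibitem{MPV}
C. Marcussen, A. Putterman and S. Vadhan.
Characterizing the distinguishability of product distributions through
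multicalibration. In \emph{Proc.\ Computational Complexity Conference}, 2025.

\bibitem{Vad}
S. Vadhan.
On learning vs.\ refutation.
In \emph{Proc.\ Conference on Learning Theory}, 2017.

\bibitem{VTS}
V. Vovk, A. Takemura and G. Shafer.
Defensive forecasting.
In \emph{Proc.\ Workshop on Artificial Intelligence and Statistics}, 2005.

\bibitem{Ziv}
J. Ziv.
On classification with empirically observed statistics and universal data
compression. \emph{IEEE Transactions on Information Theory}, 34:278--286, 1988.

\end{thebibliography}

\end{document}
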